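# A Short Proof of Nearly Optimal Bayesian Shrinkage for High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous shrinkage priors are a common tool for sparse regression. Song and Liang proved that a prior with enough mass near zero and a heavy enough tail gives nearly optimal $L_2$ and $L_1$ posterior contraction when the noise variance is unknown. This paper gives a short, self-contained proof of their theorem, with the same conditions, rates and exponential probability bounds. We show that a posterior draw is nearly sparse and leaves a residual that looks like Gaussian noise. The true parameter has the same two properties, and the triangle inequality then forces the two parameters to be close. No test, covering number or high-probability lower bound on the marginal likelihood is needed. The same argument controls the prediction error, the noise level and the effective model size.

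## 1 Introduction

Many regression problems have more covariates than observations, and estimation is possible only because few of the covariates matter. The standard model is

$$
y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n), \tag{1.1}
$$

with a fixed $n\times p$ design $X$, a sparse coefficient vector $\beta$ and an unknown noise level $\sigma$.

A Bayesian can express sparsity through a spike-and-slab prior, whose theory is developed in [4], or through a continuous prior with a sharp peak at zero. For continuous priors, Armagan et al. [2] established consistency when $p=o(n)$. Song and Liang [13] treated the high dimensional case. Their main theorem, Theorem 2.1 of [13], gives the $L_2$ rate $\sqrt{s\log p/n}$ and the $L_1$ rate $s\sqrt{\log p/n}$ for an $s$-sparse truth, under two general conditions on the prior density.

Proofs of such results have mainly followed two routes. The first is the testing method of [3, 7], which is used in [13]. Jeong [8] gives a general version for Gaussian models with unknown variance, based on local tests and the entropy of a sieve. The second route bounds the numerator and denominator of the posterior directly. It is used in [4, 6] for particular Laplace-type slabs with a fixed noise level in the likelihood. A recent short argument of this kind is due to Li, Golub and Lu [11]. It assumes a known variance, a point mass at zero and an inclusion probability $p^{-a}$ with $a>11$.

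In this paper we prove the theorem of [13] by studying the standardized residual $(y-X\beta)/\sigma$ of a posterior draw. If the parameter that generates the data is itself drawn from the prior, this residual is exactly standard normal. One application of the Cauchy–Schwarz inequality shows that it still looks like noise when the true parameter is fixed. The rest of the proof is deterministic.

The ingredients have precedents. The identity for a pivotal quantity evaluated at a posterior draw was used for model checking by Johnson [9], and is a form of the Nishimori identity [14]. Transferring a very unlikely event from the Bayesian joint law to the true law is the principle behind Kleijn's remote contiguity [10], which builds on work of Barron, and behind the planting argument of [1]. Comparing two explanations of the same data follows the idea of typical-set decoding [5]. Uniform bounds on the noise over sparse subspaces are standard for best-subset estimators; see, e.g., [12]. From [13] we keep the split into large and small coordinates and the estimate of the prior mass of a box. Our contribution is to combine these ideas into a short proof.

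Section 2 states the results and compares the proof with earlier ones. Section 3 concludes. The complete proof is in the Appendix.

## 2 Main Theoretical Results

*Notation.* The dimension $p=p_n$ grows with $n$. The true parameter is $(\beta^*,\sigma^*)$, where $\sigma^*>0$ is fixed. We write $P^*$ and $\mathbb E^*$ for probability and expectation under it. The support of $\beta^*$ is $\xi^*$, and $s=|\xi^*|\ge1$. For $\xi\subset\{1,\dots,p\}$, the matrix $X_\xi$ consists of the columns indexed by $\xi$, and $H_\xi$ is the orthogonal projection onto their span. The norm $\|\cdot\|$ is Euclidean. For positive sequences, $a\prec b$ means $a/b\to0$, $a\preccurlyeq b$ means $a=O(b)$, and $a\asymp b$ means $a\preccurlyeq b\preccurlyeq a$. Constants do not depend on $n$.

### 2.1 Posterior Consistency

The prior $\pi$ is

$$
\sigma^2\sim \mathrm{IG}(a_0,b_0),\qquad
\pi(\beta\mid\sigma^2)=\prod_{j=1}^p \frac1\sigma\, g_\lambda\!\left(\frac{\beta_j}{\sigma}\right). \tag{2.1}
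$$

Here $a_0,b_0>0$ are fixed, and the density $g_\lambda$ may depend on $n$. We use the conditions of [13], with the same labels. The first group concerns the design.

- $A_1(1)$: Every entry of $X$ lies in $[-1,1]$.
- $A_1(2)$: $n\preccurlyeq p$.
- $A_1(3)$: For some integer $\bar p\succ s$ and constant $\lambda_0>0$, we have $\lambda_{\min}(X_\xi^TX_\xi)\ge n\lambda_0$ whenever $|\xi|\le\bar p$.

The second group concerns the true coefficients.

- $A_2(1)$: $s\log p\prec n$.
- $A_2(2)$: $\max_j|\beta_j^*/\sigma^*|\le\gamma_3E_n$, where $\gamma_3\in(0,1)$ is fixed and $E_n$ is nondecreasing.

Let $\epsilon_n=M\sqrt{s\log p/n}$, where $M>0$ is a fixed constant.

**Theorem 2.1** (Posterior Consistency; Song and Liang [13]). *Assume $A_1$ and $A_2$ for model (1.1) with prior (2.1). Suppose that*

$$
\int_{|x|>a_n}g_\lambda(x)\,dx\le p^{-(1+u)},\qquad
-\log\inf_{|x|\le E_n}g_\lambda(x)=O(\log p) \tag{2.2}
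$$

*for a constant $u>0$ and a sequence $a_n\asymp\sqrt{s\log p/n}\,/p$. Then there are positive constants $c_1,c_2,c_3$ such that, for all large $n$,*

$$
P^*\Big(\pi(B\mid y)\ge e^{-c_2n\epsilon_n^2}\Big)\le e^{-c_3n\epsilon_n^2} \tag{2.3}
$$

*holds for both*

$$
B=\{\|\beta-\beta^*\|\ge c_1\sigma^*\epsilon_n\}
\quad\text{and}\quad
B=\{\|\beta-\beta^*\|_1\ge c_1\sigma^*\sqrt s\,\epsilon_n\}.
$$

Following [13], define the effective model of a parameter by

$$
\xi(\beta,\sigma)=\{j:|\beta_j/\sigma|>a_n\}.
$$

The next result contains Theorem 2.2 of [13], together with the variance and dimension bounds from the appendix of that paper.

**Theorem 2.2.** *Assume the conditions of Theorem 2.1 other than $A_1(3)$. Then there are positive constants $c_1,c_2,c_3,K$ such that, for all large $n$, (2.3) holds when $B$ is any of*

$$
\{\|X(\beta-\beta^*)\|\ge c_1\sigma^*\sqrt n\,\epsilon_n\},\qquad
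\{|\sigma-\sigma^*|\ge c_1\sigma^*\epsilon_n\},\qquad
\{|\xi(\beta,\sigma)|>Ks\}.
$$

**Remark:** The proof uses $A_1(1)$ only to bound the column norms by $\sqrt n$. It uses the inverse-gamma prior only through a positive lower bound on its density near $\sigma^{*2}$. Any fixed prior on $\sigma^2$ with that property may be substituted, whatever its tails.

### 2.2 Comparison with Earlier Proofs

The proof in [13] constructs two families of tests, one for the variance and one for the coefficients. It bounds their errors under the truth and uniformly over two composite alternatives, using Bernstein's inequality and noncentral chi-square variables. It then applies the binomial inequality of [15], proves a high-probability lower bound on the marginal likelihood, and combines the pieces by a lemma of Barron [3].

In the present proof, the quantity to be controlled has the same $N(0,I_n)$ law under every parameter. A single Gaussian calculation therefore serves for both the truth and the posterior draw, and there are no alternatives to divide into cases. The Cauchy–Schwarz inequality replaces both the high-probability bound on the marginal likelihood and Barron's lemma. The variance is controlled by comparing the lengths of two residual vectors.

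The other arguments mentioned in Section 1 do not give Theorem 2.1 as they stand. The method of [8] builds its local test in four cases and concludes convergence to zero without an exponential bound. Its regression sieve also truncates the coefficients, which needs an upper tail bound that (2.2) does not supply. The direct arguments of [4, 6, 11] use a fixed variance and specific priors. The proof below allows an unknown variance, every $u>0$ and every density satisfying (2.2).

## 3 Conclusion

The contraction theorem of Song and Liang follows from one geometric fact: two nearly sparse parameters that both leave noise-like residuals must be close. The first condition in (2.2) makes these properties overwhelmingly likely under the Bayesian joint law. Together with the second, it also puts enough prior mass near the truth to transfer them to a fixed true parameter.

The variable selection and Bernstein–von Mises theorems of [13] need further conditions and are not reproved here. Theorem A.2 below supplies the contraction of $\beta$, $\sigma$ and the model size from which their proofs start.

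## Appendix A: Proof of the main theorem

We need one standard tail bound, whose proof we include.

**Lemma A.1.** *If $Z\sim N(0,I_d)$ and $t>0$, then $P\big(\big|\|Z\|-\sqrt d\big|>t\big)\le2e^{-t^2/2}$.*

*Proof.* For $x>0$, the variable $\exp\{(1-x^{-2})\|Z\|^2/2\}$ has mean $x^d$. Markov's inequality bounds $P(\|Z\|\ge x\sqrt d)$ for $x>1$, and $P(\|Z\|\le x\sqrt d)$ for $x<1$, by $x^de^{-d(x^2-1)/2}$. Since $x\le e^{x-1}$, this is at most $e^{-d(x-1)^2/2}$. Take $x=1\pm t/\sqrt d$, noting that the lower deviation is impossible if $t\ge\sqrt d$. ∎

Decreasing $u$ preserves (2.2), so we assume $u\le1$. For a positive integer $K$, put

$$
k=Ks,\qquad r=4\sqrt{k\log p},\qquad \delta=r/\sqrt n .
$$

**Theorem A.2.** *Assume the conditions of Theorem 2.2. Let $G$ be the set of $(\beta,\sigma)$ that satisfy*

$$
|\xi(\beta,\sigma)|\le k,\qquad
|\sigma-\sigma^*|\le10\sigma^*\delta,\qquad
\|X(\beta-\beta^*)\|\le7\sigma^*r \tag{A.1}
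$$

*and, if $A_1(3)$ is assumed, also*

$$
\|\beta-\beta^*\|\le C_1\sigma^*\delta,\qquad
\|\beta-\beta^*\|_1\le C_1\sigma^*\sqrt{2k}\,\delta, \tag{A.2}
$$

*where $C_1=2+5/\sqrt{\lambda_0}$. For every sufficiently large fixed $K$ and all large $n$,*

$$
\mathbb E^*\pi(G^c\mid y)\le7p^{-uk/4}.
$$

*Proof.* Fix constants $\kappa$ and $C_g$ such that, for large $n$,

$$
\sqrt n\,p\,a_n\le\kappa\sqrt{s\log p},\qquad
g_\lambda\ge p^{-C_g}\ \text{ on }[-E_n,E_n].
$$

Take $K\ge\max(\kappa^2,2C_0/u)$, where $C_0$ is the constant in (A.5) below and does not depend on $K$. Then $pa_n\le\delta$. By $A_1(2)$ and $A_2(1)$, for large $n$ we have $p\ge3$, $2k\le p$ and $\delta\le1/10$. Under $A_1(3)$ we also have $2k\le\bar p$. By $A_1(1)$, $\|Xv\|\le\sqrt n\,\|v\|_1$ for every $v$.

Write $f_{\beta,\sigma}$ for the $N(X\beta,\sigma^2I_n)$ density, $f^*=f_{\beta^*,\sigma^*}$, and $m=\int f_{\beta,\sigma}\,d\pi$. Define the set of typical noise vectors, and the set of nearly sparse parameters with a typical residual:

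$$
\begin{aligned}
T&=\big\{z\in\mathbb R^n:\ \big|\|z\|-\sqrt n\big|\le r,\ \ \|H_\xi z\|\le r\text{ for all }|\xi|\le2k\big\},\\
S(y)&=\big\{(\beta,\sigma):\ |\xi(\beta,\sigma)|\le k,\ \ (y-X\beta)/\sigma\in T\big\}.
\end{aligned}
$$

Let $\psi(y)=\pi(S(y)^c\mid y)$. Part I bounds the mean of $\psi$ under $m$, and Part II transfers the bound to $f^*$. Part III shows that $S(y)\subset G$ when the true noise lies in $T$.

**Part I: The Bayesian joint law.** Let $Z\sim N(0,I_n)$. Since $\|H_\xi Z\|$ is nondecreasing in $\xi$, only the sets of size exactly $2k$ matter in the definition of $T$. There are at most $p^{2k}$ of them. For each, $\|H_\xi Z\|$ is the length of a standard normal vector of dimension at most $2k$. Since $r-\sqrt{2k}\ge\sqrt{6k\log p}$, Lemma A.1 gives

$$
P(Z\notin T)\le2p^{-8k}+p^{2k}\cdot2p^{-3k}\le4p^{-k}. \tag{A.3}
$$

Under the prior, the ratios $\beta_j/\sigma$ are independent with density $g_\lambda$. A union bound and (2.2) give

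$$
\pi\big(|\xi(\beta,\sigma)|>k\big)\le\binom pk p^{-(1+u)k}\le p^{-uk}.
$$

Under $f_{\beta,\sigma}$, the vector $(y-X\beta)/\sigma$ is standard normal. Hence, by Bayes' formula and Fubini's theorem,

$$
\int\psi\,m\,dy
=\iint 1\{(\beta,\sigma)\notin S(y)\}\,f_{\beta,\sigma}(y)\,dy\,d\pi
\le p^{-uk}+4p^{-k}\le5p^{-uk}. \tag{A.4}
$$

**Part II: Transfer to the true law.** Consider

$$
U=\big\{(\beta,\sigma):\ 1\le\sigma^2/\sigma^{*2}\le1+1/n,\ \ \|\beta-\beta^*\|_\infty\le\sigma a_n\big\}.
$$

The constraint on $\sigma^2$ has prior probability at least $c/n$ for a constant $c>0$. Condition on such a $\sigma$. By (2.2), the constraints for all $j\notin\xi^*$ hold together with probability at least $1-p^{-u}$. For $j\in\xi^*$ and large $n$,

$$
|\beta_j^*|/\sigma+a_n\le\gamma_3E_n+a_n\le E_n,
$$

because $a_n\to0$ and $E_n$ is positive and nondecreasing. The $j$th constraint therefore has probability at least $2a_np^{-C_g}$. By independence,

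$$
\pi(U)\ge(c/n)(1-p^{-u})(2a_np^{-C_g})^s\ge p^{-Cs}
$$

for a constant $C$, since $n=O(p)$ and $1/a_n=O(p^{3/2})$.

On $U$ we have $\sigma\ge\sigma^*$, $(\sigma/\sigma^*)^{2n}\le e$ and $\|X(\beta-\beta^*)\|^2/\sigma^2\le\kappa^2s\log p$. Thus, pointwise in $y$,

$$
\begin{aligned}
(f^*)^2\le(\sigma/\sigma^*)^{2n}f_{\beta^*,\sigma}^2
&=(\sigma/\sigma^*)^{2n}\,e^{\|X(\beta-\beta^*)\|^2/\sigma^2}\,f_{\beta,\sigma}\,f_{2\beta^*-\beta,\sigma}\\
&\le e\,p^{\kappa^2s}\,f_{\beta,\sigma}\,f_{2\beta^*-\beta,\sigma},
\end{aligned}
$$

where the equality is the parallelogram law. The last factor integrates to one, and $\psi^2\le\psi$. The Cauchy–Schwarz inequality therefore gives

$$
(\mathbb E^*\psi)^2\le e\,p^{\kappa^2s}\int\psi\,f_{\beta,\sigma}\,dy
\qquad\text{for every }(\beta,\sigma)\in U.
$$

Integrate over $U$ with respect to $\pi$, use $\int_Uf_{\beta,\sigma}\,d\pi\le m$, and divide by $\pi(U)$. With $C_0=1+\kappa^2+C$, we obtain

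$$
(\mathbb E^*\psi)^2\le p^{C_0s}\int\psi\,m\,dy. \tag{A.5}
$$

Since $C_0s\le uk/2$, (A.4) and (A.5) yield

$$
\mathbb E^*\psi\le3p^{-uk/4}. \tag{A.6}
$$

**Part III: Two typical residuals.** Suppose that $y=X\beta^*+\sigma^*\varepsilon$ with $\varepsilon\in T$, and let $(\beta,\sigma)\in S(y)$. Then $z=(y-X\beta)/\sigma$ lies in $T$, and

$$
X(\beta-\beta^*)=\sigma^*\varepsilon-\sigma z.
$$

Let $\xi=\xi(\beta,\sigma)\cup\xi^*$, so that $|\xi|\le2k$. Write $\beta-\beta^*=h+w$, with $h$ supported on $\xi$ and $w$ on its complement. Every entry of $w$ is at most $\sigma a_n$ in absolute value. Hence $\|w\|_1\le\sigma\delta$ and $\|Xw\|\le\sigma r$. Since $Xh=H_\xi(\sigma^*\varepsilon-\sigma z-Xw)$,

$$
\|Xh\|\le(\sigma^*+2\sigma)r,\qquad
\|X(\beta-\beta^*)\|\le(\sigma^*+3\sigma)r. \tag{A.7}
$$

Both $\|z\|$ and $\|\varepsilon\|$ are within $r$ of $\sqrt n$, so

$$
\sqrt n\,|\sigma-\sigma^*|
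\le\|\sigma z-\sigma^*\varepsilon\|+(\sigma+\sigma^*)r
\le(2\sigma^*+4\sigma)r. \tag{A.8}
$$

As $r/\sqrt n\le1/10$, this forces $\sigma\le2\sigma^*$. Substituting this bound into (A.7) and (A.8) proves (A.1).

Under $A_1(3)$, we also have

$$
\|h\|\le\frac{\|Xh\|}{\sqrt{n\lambda_0}}\le\frac{5\sigma^*\delta}{\sqrt{\lambda_0}},\qquad
\|h\|_1\le\sqrt{2k}\,\|h\|,\qquad
\|w\|\le\|w\|_1\le2\sigma^*\delta,
$$

which proves (A.2).

Thus $S(y)\subset G$ whenever $\varepsilon\in T$, and so

$$
\pi(G^c\mid y)\le1\{\varepsilon\notin T\}+\psi(y).
$$

By (A.3) and (A.6), the expectation of the right side is at most $4p^{-k}+3p^{-uk/4}\le7p^{-uk/4}$. ∎

**Proof of Theorems 2.1 and 2.2.** Fix $K$ as in Theorem A.2. For large $n$ we have $7p^{-uk/4}\le p^{-uk/5}$, and Markov's inequality gives

$$
P^*\big(\pi(G^c\mid y)\ge p^{-uk/10}\big)\le p^{-uk/10}.
$$

Now $k\log p=Kn\epsilon_n^2/M^2$ and $\delta=4\sqrt K\,\epsilon_n/M$. Set $c_2=c_3=uK/(10M^2)$. Take $c_1=6C_1K/M$ for Theorem 2.1 and $c_1=41\sqrt K/M$ for Theorem 2.2. By (A.1) and (A.2), every set $B$ in the two theorems is then contained in $G^c$, and (2.3) follows. ∎
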